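# The minimax loss for the nearest shrunken centroids classifier with heavy-tailed data

Claude

*Autonomous unpublished manuscript*

**Abstract:** The robust nearest shrunken centroids classifier (RNSC) of Ren and Mai uses the Huber loss to measure the distance from an observation to each centroid. We ask whether another loss would classify better. For two classes and independent variables with $m\ge3$ bounded moments, we find the exact exponent of the smallest worst-case error over all continuous losses, convex or not. The Huber loss attains it with an explicit parameter. Shrinking the centroids helps even when they are known, and multiplies the optimal exponent by exactly $m/(m-1)$. RNSC, suitably tuned, attains this exponent with estimated centroids in high dimensions. Finally, giving each variable its own Huber parameter yields an exponent of larger order than any common loss can reach.

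**MSC2020 subject classifications:** Primary 62H30; secondary 62C20, 62F35.

**Keywords and phrases:** Error exponent, heavy tails, Huber loss, minimax classification, nearest shrunken centroids.

## 1. Introduction

The nearest shrunken centroids classifier (NSC, [15]) soft-thresholds the class means and compares a new observation with them in squared distance. Ren and Mai [13] adapted it to heavy-tailed data by using the Huber loss twice, once to estimate the centroids and once as the distance in the discriminant score. They study the convergence of the resulting classifier, RNSC, to its population version under four moments, and to the Bayes rule under normality.

However, these results do not say how often the population rule errs when the tails are heavy. Nor do they say whether the Huber loss is the right distance. The theory of robust estimation does not settle this, because the score sees one observation of each variable, and one loss must serve variables with very different signals.

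We answer both questions in the minimax sense. Suppose that at most $q$ variables are important and that their squared standardized signals sum to at least $s$. We define an explicit quantity $L$ for which the best worst-case error over all losses is $e^{-(m-1+o(1))L}$ without shrinkage and $e^{-(m+o(1))L}$ with shrinkage. The Huber loss attains both. If the kurtosis is at most $\kappa$, the optimal parameter without shrinkage is $\frac34(\kappa-1)^{1/3}(q/s)^{1/6}$.

Earlier optimality results for distance-based classifiers are of a different kind. Hall and Pham [6] show that a Euclidean centroid rule detects signals of the smallest possible order. Median and quantile classifiers [7, 8] are known to be consistent, and [8] optimizes within a one-parameter family of losses. It is also noted in [7, 8] that combining means with the $\ell_1$ distance works poorly. To our knowledge, the error has not previously been optimized over all losses.

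Our results are in the spirit of Huber's minimax theorems under contamination [9, 10]. Under moment conditions, the need for a growing robustification parameter is known from estimation [2, 4, 14]. The closest sharp result is that of van Parys and Zwart [16], who find the optimal influence function and error exponent when all observations share one signal size; see also [12]. Their optimal function changes with the signal size, so it does not answer our question, whose difficulty lies in the common loss. Our upper bounds use the truncation method of Fuk and Nagaev [5] and the idea of counting the fewest large jumps [3, 11]. The main new arguments are the two lower bounds for arbitrary losses.

Section 2 defines the classifiers and their tuning, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Methodology

### 2.1. The robust nearest shrunken centroids method

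We consider two equally likely classes $Y\in\{-1,+1\}$, predictors $\mathbf X\in\mathbb R^p$ and an i.i.d. training sample of size $n$. The Huber loss is $f_h(z)=z^2$ for $|z|\le h$ and $f_h(z)=2h|z|-h^2$ otherwise. Write $\psi_h=f_h'/2$ and $\mathrm{soft}(z,\lambda)=\mathrm{sign}(z)(|z|-\lambda)_+$.

Let $\hat\pi_y$ be the sample proportion of Class $y$. Let $\tilde X_{jy}$ and $\tilde Q_{jy}$ be the Huber estimates, with parameter $H$, of the means of $X_j$ and $X_j^2$ in that class. Put
$$
\tilde X_j=\sum_y\hat\pi_y\tilde X_{jy},\qquad \tilde S_j^2=\sum_y\hat\pi_y(\tilde Q_{jy}-\tilde X_{jy}^2),\qquad \hat a_j=\frac{\tilde X_{j,+1}-\tilde X_{j,-1}}{2\tilde S_j}.
$$
For two classes, the shrunken centroids of [13] are
$$
\hat X'_{jy}=\tilde X_j+2y\,\hat\pi_{-y}\tilde S_j\,\mathrm{soft}(\hat a_j,\lambda),\tag{1}
$$
where their threshold is $\Lambda=2(n\hat\pi_{+1}\hat\pi_{-1})^{1/2}\lambda$. RNSC predicts the class $\hat\delta(\mathbf X)$ that minimizes $\sum_jf_h\{(X_j-\hat X'_{jy})/\tilde S_j\}-2\log\hat\pi_y$.

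### 2.2. Nearest shrunken centroids with a general loss

Write $X_j=\mu_{jY}+\sigma_j\varepsilon_j$, where $\mu_{jy}$ and $\sigma_j^2$ are the within-class mean and variance. Define
$$
a_j=\frac{\mu_{j,+1}-\mu_{j,-1}}{2\sigma_j},\qquad Z_j=\frac{X_j-(\mu_{j,+1}+\mu_{j,-1})/2}{\sigma_j}=Ya_j+\varepsilon_j.
$$
For a function $\rho:\mathbb R\to\mathbb R$, let $D_b(z)=\rho(z+b)-\rho(z-b)$. Given a shrinkage level $\lambda\ge0$ and a cutoff $t\in\mathbb R$, the rule $\delta_{\rho,\lambda,t}$ predicts $+1$ if and only if
$$
S=\sum_{j=1}^pD_{b_j}(Z_j)>t,\qquad b_j=\mathrm{soft}(a_j,\lambda).\tag{2}
$$
This is the nearest shrunken centroid rule with loss $\rho$ and known parameters. The population rule studied in [13] is $\delta_{f_h,0,0}$.

### 2.3. Choice of tuning parameters

Let $s$ be a lower bound on $\|\mathbf a\|_2^2$. Let $q$ and $A$ bound the number and the size of the nonzero $a_j$, and let $\kappa$ bound $\mathrm E|\varepsilon_j|^m$. Put $B=\kappa-1$, $\bar a=\sqrt{s/q}$ and
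$$
\tau=\Big(\frac B{\bar a}\Big)^{1/(m-1)},\qquad h_*=\frac{m-1}m\tau,\qquad x=\frac s{A\tau},\qquad k=\lceil x\rceil,\qquad L=k\log\frac sk.\tag{3}
$$
The integer $k$ will turn out to be the number of outlying variables needed to reverse a decision.

Let $\omega$ be a tolerance for estimation error. When the parameters are known, take $\omega=0$ and $\hat a_j=a_j$. Define
$$
N(u)=\#\{j:|\hat a_j|>u\},\qquad \nu=2+\frac1{m-1},\qquad g(u)=6A+\Big(\frac{4^{m+2}\kappa}u\Big)^{1/(m-1)}.
$$
We choose $(h,\lambda)$ as follows.

- **(T1)** If some $u\ge\bar a$ satisfies $u^\nu N(u)\ge L\log(s/k)$, take any such $u$ and set $h=g(u)$, $\lambda=u/2$.
- **(T2)** Otherwise, set $h=h_*$, $\lambda=\omega$.

Thus we discard the weak variables when the strong ones suffice, and keep them otherwise.

## 3. Theoretical results

Fix $m\ge3$, $\kappa>1$ and $A>0$. The moment condition of [13] corresponds to $m=4$. Limits are taken along a sequence of triples $(s,q,p)$ with $p\ge q$, and $c,C$ denote positive constants. We use the following assumptions.

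- **(A1)** Given $Y$, the $\varepsilon_j$ are independent with mean $0$, variance $1$ and $m$th absolute moment at most $\kappa$. Their laws may depend on $j$ and on $Y$.
- **(A2)** The signal belongs to $\mathcal A=\{\mathbf a:\|\mathbf a\|_0\le q,\ \|\mathbf a\|_\infty\le A,\ \|\mathbf a\|_2^2\ge s\}$.
- **(A3)** We have $s\to\infty$ and $q/s\to\infty$, and no positive integer is a limit point of $x$.

Assumption (A3) lets many weak variables add up to a strong signal. Its last part excludes the points where $k$ jumps, and is automatic if $x\to\infty$ or $x\to0$.

Let $R(\delta,\mathbf a)$ be the supremum of $\Pr\{\delta(\mathbf X)\ne Y\}$ over the noise laws in (A1). Requiring the same noise law in both classes, as in [13], reduces $R$ by a factor of at most two, since the noise of the worse class can be given to both.

We begin with the unshrunken rule.

**Theorem 1.** *Assume (A3).*

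1. *The Huber loss with parameter $h_*$ satisfies*
$$\sup_{\mathbf a\in\mathcal A}R(\delta_{f_{h_*},0,0},\mathbf a)\le e^{-(m-1+o(1))L}.$$
2. *There is a distribution of $(Y,\mathbf X)$ satisfying (A1) and (A2) under which*
$$\inf_{\rho,t}\Pr\{\delta_{\rho,0,t}(\mathbf X)\ne Y\}\ge e^{-(m-1+o(1))L}.$$
*The infimum is over all functions $\rho:\mathbb R\to\mathbb R$ and all cutoffs $t$.*

One distribution defeats every loss, so the exponent cannot be improved even by choosing the loss and the cutoff with full knowledge of that distribution.

The reason is that $D_A$ telescopes into $M$ translates of $D_{A/M}$. Whatever the loss, one outlier in a strong variable therefore weighs as much as $M$ suitably placed outliers in weak variables. The moment bound allows the entire signal of the weak variables to be carried by rare values of size $\tau$. About $s/(A\tau)$ outliers in strong variables then cancel it.

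Next we allow shrinkage.

**Theorem 2.** *Assume (A3).*

1. *With $(h,\lambda)$ chosen from $\mathbf a$ as in Section 2.3,*
$$\sup_{\mathbf a\in\mathcal A}R(\delta_{f_h,\lambda,0},\mathbf a)\le e^{-(m+o(1))L}.$$
2. *There is $\mathbf a\in\mathcal A$ such that*
$$\inf_{\rho,\lambda,t}R(\delta_{\rho,\lambda,t},\mathbf a)\ge e^{-(m+o(1))L}.$$
*The infimum is over all continuous $\rho$, all $\lambda\ge0$ and all $t$.*

Shrinkage is usually justified as a way to remove estimation noise. Theorems 1 and 2 involve no estimation, yet shrinkage multiplies the optimal exponent by $m/(m-1)$.

For an example, take $m=4$, so that $x=A^{-1}\{s^7/(B^2q)\}^{1/6}$. If $x$ tends to a positive noninteger $x_0$, the optimal errors without and with shrinkage are
$$
s^{-3\lceil x_0\rceil+o(1)}\qquad\text{and}\qquad s^{-4\lceil x_0\rceil+o(1)}.
$$
There are thus infinitely many phase transitions at the scale $q\asymp s^7$. If $q=o(s^7)$, both errors decay faster than any power of $s$.

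RNSC itself attains the exponent of Theorem 2.

**Theorem 3.** *Assume (A1)–(A3), $m\ge4$ and $q\log p/(ns)\to0$. Assume that $|\mu_{jy}|$, $\sigma_j$ and $1/\sigma_j$ are uniformly bounded. Let the constant $v$ bound the within-class standard deviations of all $X_j$ and $X_j^2$. Take*
$$
H=v\sqrt{\frac n{6\log p}},\qquad \omega=\Big(\frac{s\log p}{qn}\Big)^{1/4},
$$
*and choose $(h,\lambda)$ as in Section 2.3. Then, eventually, with probability at least $1-10/p$,*
$$
\Pr\{\hat\delta(\mathbf X)\ne Y\mid\text{training data}\}\le e^{-(m+o(1))L}.
$$

No lower bound on the nonzero signals is needed. Theorem 2 of [13] involves such a bound and requires $(qh)^{5/2}\log p/n\to0$, although it has a different conclusion and does not assume independence.

The next result shows that the constant in $h_*$ matters. Let $R_h=\sup_{\mathbf a\in\mathcal A}R(\delta_{f_h,0,0},\mathbf a)$, where $h=\infty$ denotes the squared loss.

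**Proposition 1.** *Assume (A3) and fix $\theta>0$.*

1. *If $\theta<m^{-1/(m-1)}$ and $3\le h\le\theta h_*$, then $R_h\to1$.*
2. *If $\theta>m^{-1/(m-1)}$, $h=\theta h_*$ and $x\to\infty$, then*
$$-\log R_h\sim\Phi(\theta)(m-1)L,\qquad \Phi(\theta)=\frac{m-\theta^{1-m}}{(m-1)\theta}.$$
3. *For the squared loss, $R_\infty\asymp s^{1-m}$.*

The function $\Phi$ has its unique maximum at $\Phi(1)=1$. By part 1, the population rule of [13] with a fixed $h\ge3$ is not uniformly consistent. By part 3 and Theorem 1, changing the loss improves the exponent of the Euclidean centroid rule when $\liminf x>1$, and cannot do so when $\limsup x<1$.

Finally, the obstruction in Theorems 1 and 2 comes from using one loss for all variables. Variable-wise parameters, proposed for quantile classifiers in [1], remove it.

**Proposition 2.** *Assume (A1)–(A3). Take $\lambda=\omega$, and use the Huber parameter $g(|\mathrm{soft}(\hat a_j,\omega)|)$ for each selected variable $j$. With known parameters and cutoff $0$, the error is eventually at most $e^{-cs}$. In the setting of Theorem 3, the conditional error obeys the same bound with probability at least $1-10/p$.*

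This is the order of the Gaussian exponent, and $s/L\to\infty$.

## 4. Discussion

Within the family (2), the Huber distance chosen by Ren and Mai is minimax on the logarithmic scale, and shrinkage improves the exponent by an exact factor. We do not claim that it is the only minimax loss.

The results are asymptotic and concern two classes with independent variables. The least favourable laws are discrete, and we do not impose the density bound of [13]. The lower bounds apply to rules centred at the shrunken class means, which are the targets of NSC and RNSC. They do not cover rules centred at medians, or cutoffs fitted to a noise law known to be common to both classes.

## Appendix A: Proof of theoretical results

Fix $\eta\in(0,1)$ and put $k_\pm=\lceil(1\pm\eta)x\rceil$. By (A3),
$$
\bar a\to0,\qquad \tau\to\infty,\qquad s/k\to\infty,\qquad k_\pm\asymp k.
$$
Moreover, $\limsup|k_\pm/k-1|\to0$ as $\eta\to0$. Indeed, $|k_\pm/k-1|\le\eta+1/x$, and on any bounded range of $x$ we eventually have $k_\pm=k$ if $\eta$ is small.

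It therefore suffices to prove the upper bounds with $k_-$ in place of $k$ and the lower bounds with $k_+$, and then let $\eta\to0$ slowly. All inequalities below are asserted sufficiently far along the sequence. Constants may depend on $m,\kappa,A,\eta$ and $\theta$.

### A.1. Necessary lemmas

Let $\beta(u)$ be the supremum of $\mathrm E(|\varepsilon|-u)_+$ over the laws in (A1).

**Lemma 1.** *For $u>0$ we have $\beta(u)\le\kappa u^{1-m}$. As $u\to\infty$,*
$$\beta(u)\le(1+o(1))\frac Bm\Big(\frac{mu}{m-1}\Big)^{1-m}.$$

*Proof.* Maximizing $(z-u)/z^m$ over $z>u$ gives
$$(|z|-u)_+\le\frac1m\Big(\frac{mu}{m-1}\Big)^{1-m}|z|^m\,1\{|z|>u\}.$$
This proves the first claim. The function $\phi(z)=|z|^m-1-\frac m2(z^2-1)$ is nonnegative by convexity in $z^2$, and $\mathrm E\phi(\varepsilon)\le B$. For $|z|>u$ we have $\phi(z)\ge(1-\frac m2u^{2-m})|z|^m$. The second claim follows. □

The next lemma is a variant of the Fuk–Nagaev inequality [5].

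**Lemma 2.** *Let $\xi_j\le G$ be independent and centred, with $\sum\mathrm E\xi_j^2\le\Gamma_2$ and $\sum\mathrm E|\xi_j|^m\le\Gamma_m$. For every integer $l\ge1$ and $u>0$,*
$$
\Pr\Big\{\sum\xi_j\ge(l-1)G+u\Big\}\le\Big\{\frac{e\Gamma_m}l\Big(\frac{ml}u\Big)^m\Big\}^l+\Big(\frac{eml\,\Gamma_2}{u^2}\Big)^{ml}.
$$
*For $l=1$, no upper bound $G$ is needed.*

*Proof.* Put $y=u/(ml)$. The probability that at least $l$ of the $\xi_j$ exceed $y$ is at most $(\Gamma_m/y^m)^l/l!$, which is bounded by the first term. Outside this event, $\sum\xi_j\le(l-1)G+\sum\min(\xi_j,y)$.

Since $(e^z-1-z)/z^2$ is increasing, for $\alpha>0$ we have
$$\mathrm Ee^{\alpha\min(\xi_j,y)}\le\exp\{\mathrm E\xi_j^2\,(e^{\alpha y}-1)/y^2\}.$$
Markov's inequality with $e^{\alpha y}=1+uy/\Gamma_2$ bounds $\Pr\{\sum\min(\xi_j,y)\ge u\}$ by $\{e\Gamma_2/(uy)\}^{u/y}$, which is the second term. □

All our least favourable laws come from the following construction.

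**Lemma 3.** *Consider sequences of numbers $|\mu|\le A$, probabilities $\pi\to0$ and random variables $V$ with $\limsup\pi\mathrm E|V|^m<B$. Define $z_0$ and $r>0$ by*
$$
z_0=\frac{\mu-\pi\mathrm EV}{1-\pi},\qquad z_0^2+r^2=\frac{1+\mu^2-\pi\mathrm EV^2}{1-\pi}.
$$
*Then $z_0=\mu+o(1)$ and $r\to1$. The mixture*
$$Q(\mu,\pi,V)=(1-\pi)\,\mathrm{Unif}\{z_0-r,z_0+r\}+\pi\,\mathrm{Law}(V)$$
*has mean $\mu$, variance $1$ and, eventually, $m$th absolute central moment at most $\kappa$.*

*Proof.* Hölder's inequality gives $\pi\mathrm E|V|^i\le\pi^{1-i/m}(\pi\mathrm E|V|^m)^{i/m}\to0$ for $i=1,2$. Hence $z_0=\mu+o(1)$ and $r^2\to1$. The mean and variance are correct by definition. The $m$th absolute central moment is $1+o(1)+\pi\mathrm E|V-\mu|^m$. By Minkowski's inequality, its upper limit is less than $1+B=\kappa$. □

We call a draw from $Q(\mu,\pi,V)$ an *outlier* if it comes from the second component.

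The last lemma contains the main upper bounds, in a form that allows for estimation error.

**Lemma 4.** *Assume (A1)–(A3). Let $0\le\omega=o(\bar a)$, and let nonrandom $\hat a_j,\gamma_j,\Delta_j,t$ satisfy*
$$|\hat a_j-a_j|\le\omega,\qquad|\gamma_j-1|\le\omega,\qquad|\Delta_j|\le\omega,\qquad|t|\le1.$$
*Put $\hat Z_j=\gamma_jZ_j+\Delta_j$, $b_j=\mathrm{soft}(\hat a_j,\lambda)$ and*
$$W_j=\tfrac14\{f_{h_j}(\hat Z_j+b_j)-f_{h_j}(\hat Z_j-b_j)\},$$
*with $W_j=0$ if $b_j=0$. Let $P$ be the error of the rule that predicts the sign of $4\sum W_j-t$, with ties broken arbitrarily. Put $l=k_-$.*

1. *If $\lambda=\omega$ and $h_j=h_*$, then $P\le(Cl/s)^{(m-1)l}$.*
2. *If $h_j=h$ and $(h,\lambda)$ is chosen as in Section 2.3, then $P\le e^{-mL}+\{C\log^2(s/k)\,(l/s)^m\}^l$.*
3. *If $\lambda=\omega$ and $h_j=g(|b_j|)$, then $P\le e^{-cs}$.*

*Proof.* Since $W_j$ is odd in $\hat Z_j$ and the assumptions are invariant under reflection, it suffices to bound $\Pr(\sum W_j\le1)$ given $Y=+1$. In every case $\lambda\ge\omega$, so
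$$a_jb_j\ge0,\qquad |a_j|-\lambda-\omega\le|b_j|\le|a_j|.$$

Let $U$ be uniform on $[-1,1]$. Then $W_j=b_j\mathrm E_U\psi_{h_j}(\hat Z_j+b_jU)$, which is a $2|b_j|$-Lipschitz function of $\varepsilon_j$. With $\xi_j=\mathrm EW_j-W_j$, it follows that
$$
|W_j|\le|b_j|h_j,\qquad \mathrm E\xi_j^2\le4b_j^2,\qquad \mathrm E|\xi_j|^m\le4^m\kappa|b_j|^m.\tag{4}
$$
We also have $|\psi_h(z)-z|=(|z|-h)_+$ and $|\hat Z_j+b_jU|\le(1+\omega)|\varepsilon_j|+3A$. Hence
$$
|\mathrm EW_j-a_jb_j|\le|b_j|\{(A+1)\omega+\beta_1(h_j)\},\qquad \beta_1(h)=(1+\omega)\beta\Big(\frac{h-3A}{1+\omega}\Big).\tag{5}
$$
Lemma 1 gives $\beta_1(h)\le4^m\kappa h^{1-m}$ for $h\ge6A$. Together with its second claim and $B\tau^{1-m}=\bar a$, this yields
$$
\beta_1(g(u))\le u/16,\qquad \beta_1(h_*)\le(1+o(1))\bar a/m.\tag{6}
$$
Write $s'=\|\mathbf a\|_2^2\ge s$. Then $\|\mathbf b\|_1\le\|\mathbf a\|_1\le\sqrt{qs'}\le s'/\bar a$. In particular, $\sum a_jb_j=(1-o(1))s'$ when $\lambda=\omega$.

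*Part 1.* By (5) and (6),
$$\sum\mathrm EW_j\ge(1-1/m-o(1))s'.$$
By (4) and (5), $\xi_j\le G$ for some $G\sim Ah_*$. Since $l-1\le(1-\eta)x$,
$$(l-1)G\le(1-\eta+o(1))(1-1/m)s.$$
Thus $\sum W_j\le1$ implies $\sum\xi_j\ge(l-1)G+\eta s'/2$. Lemma 2 and (4) give
$$
P\le\Big\{C\Big(1+\frac{\|\mathbf b\|_m^m}l\Big)\Big(\frac l{s'}\Big)^m\Big\}^l.\tag{7}
$$
The claim follows from $\|\mathbf b\|_m^m\le A^{m-2}s'$ and $l\le s\le s'$.

*Part 2.* In case (T2), (7) still holds, and $N(u)\le u^{-\nu}L\log(s/k)$ for all $u\ge\bar a$. Since $m\ge3$, we have $m>\nu$ and
$$q\bar a^m=s\bar a^{m-2}\le s\bar a^{1/(m-1)}\le Ck.$$
Therefore
$$
\|\mathbf b\|_m^m\le q\bar a^m+\int_{\bar a}^Amu^{m-1}N(u)\,du\le Ck\log^2(s/k),
$$
and (7) gives the claim.

In case (T1), $N(u)\ge1$, so $\bar a\le u\le2A$. If $b_j\ne0$, then $|a_j|\ge u/4$, while the term in braces in (5) is at most $u/8$. Hence $\mathrm EW_j\ge a_jb_j/2$. Moreover,
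$$\Sigma:=\sum a_jb_j\ge\|\mathbf b\|_2^2\ge u^2N(u)/4\to\infty.$$
Bernstein's inequality, (4) and $g(u)\le Cu^{-1/(m-1)}$ give
$$P\le\exp\{-c\Sigma/g(u)\}\le\exp\{-cu^\nu N(u)\}\le e^{-mL}.$$

*Part 3.* By (5) and (6), $\sum\mathrm EW_j\ge(15/16-o(1))s'$. By (4), $|W_j|\le|b_j|g(|b_j|)\le C$ and $\sum\mathrm E\xi_j^2\le4s'$. Bernstein's inequality completes the proof. □

### A.2. Proof of Theorem 1

Part 1 follows from part 1 of Lemma 4 with $\omega=0$. We prove part 2 with $l=k_+$.

*The signal.* Choose $\zeta>0$ with $(1+\zeta A^2)^m<(1+\eta)^{m-1}$. Put
$$
q_1=\lfloor\zeta s\rfloor,\qquad q_0=q-q_1,\qquad M=\lfloor A\sqrt{q_0/s}\rfloor,\qquad a_0=A/M.
$$
Then $l=o(q_1)$, $q_0\sim q$, $a_0\sim\bar a$ and $s\le q_0a_0^2\sim s$. Let $\mathbf a\in\mathcal A$ have $q_1$ *strong* entries equal to $A$ and $q_0$ *weak* entries equal to $a_0$. The other entries are zero and do not affect the score.

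*The strong variables.* Put $\pi_1=\frac B2\{Al/(2s)\}^m$, and let $T$ solve the linear equation
$$
lT-(q_1-l)\frac{A+\pi_1T}{1-\pi_1}=\frac{q_0a_0^2}A.\tag{8}
$$
Since $q_1\pi_1=o(l)$, we have $T\sim(1+\zeta A^2)s/(Al)$. As $1+\zeta A^2<2$, this gives $\pi_1T^m\le B/2$. Given $Y=+1$, let the strong $Z_j$ have law $Q(A,\pi_1,-T)$. Its two-point component has centre $(A+\pi_1T)/(1-\pi_1)$.

*The weak variables.* Let $V$ equal $-T$ with probability $l/q_1$, and otherwise follow this two-point component. Let $U'$ be independent of $V$ and uniform on the symmetric set $\{(2i-M-1)a_0:1\le i\le M\}$. For every function $\rho$, telescoping gives
$$
M\,\mathrm ED_{a_0}(z+U')=D_A(z).\tag{9}
$$
Put $\pi_0=q_1M/q_0\sim\zeta A\bar a$. Equation (8) says exactly that $\pi_0\mathrm E(U'-V)=a_0$. Also,
$$
\pi_0\mathrm E|U'-V|^m\le\frac{Ml}{q_0}(T+A)^m+O(\pi_0)=(1+o(1))(1+\zeta A^2)^m\,\bar a\Big(\frac s{Al}\Big)^{m-1}+o(1).
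$$
Because $s/(Al)\le\tau/(1+\eta)$ and $\bar a\tau^{m-1}=B$, the upper limit is less than $B$. Given $Y=+1$, let the weak $Z_j$ have law $Q(a_0,\pi_0,U'-V)$. Its two-point component has centre $0$, so it is uniform on $\{-r_0,r_0\}$ for some $r_0$.

Given $Y=-1$, let $\mathbf Z$ have the reflected law. Lemma 3 shows that (A1) holds. Nothing in this construction depends on $\rho$ or $t$.

*The score has the same conditional mean in both classes.* Fix a set of $l$ strong variables, and condition on these being exactly the strong outliers. Given $Y=+1$, the conditional mean of $S$ is
$$
q_1\mathrm ED_A(V)+q_0\pi_0\mathrm ED_{a_0}(U'-V)+q_0(1-\pi_0)\frac{D_{a_0}(r_0)+D_{a_0}(-r_0)}2.
$$
By (9), the second term equals $q_1\mathrm ED_A(-V)$. Reflection exchanges the first two terms and preserves the third. The conditional mean is therefore the same number $\bar S$ in both classes, whichever set was fixed.

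*The score falls on both sides of its mean.* In either class, let $\xi_j$ be the conditionally centred summands of $S$, let $\xi=\sum\xi_j$, and let $\varsigma^2=\mathrm E\xi^2$. Each value of a weak variable has probability at least
$$\min\Big\{\frac{1-\pi_0}2,\ \frac l{q_0},\ \frac{q_1-l}{2q_0}\Big\}\ge\frac1{q_0}.$$
The $q_0$ weak summands are identically distributed, so each satisfies $\xi_j^2\le q_0\mathrm E\xi_j^2\le\varsigma^2$. Each strong summand satisfies $\xi_j^2=\mathrm E\xi_j^2\le\varsigma^2$. Consequently,
$$\mathrm E\xi^4\le3\varsigma^4+\sum\mathrm E\xi_j^4\le4\varsigma^4.$$
We now apply the standard fourth moment argument. Hölder's inequality gives $\mathrm E|\xi|\ge\varsigma/2$, so $\mathrm E\xi_+=\mathrm E\xi_-\ge\varsigma/4$. By the Cauchy–Schwarz inequality, each of the events $\{S\le\bar S\}$ and $\{S\ge\bar S\}$ has conditional probability at least $1/16$. This also holds when $\varsigma=0$.

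If $t\ge\bar S$, the first event is an error in Class $+1$. If $t<\bar S$, the second is an error in Class $-1$. For all $\rho$ and $t$, the error is thus at least
$$
\frac1{32}\binom{q_1}l\pi_1^l(1-\pi_1)^{q_1-l}\ge\frac1{32}\Big(\frac{q_1\pi_1}l\Big)^le^{-2q_1\pi_1}\ge\Big(\frac{cl}s\Big)^{(m-1)l}.\qquad\square
$$

### A.3. Proof of Theorem 2

Part 1 follows from part 2 of Lemma 4 with $\omega=0$. For part 2, put $l=k_+$ and $q_0=q-l$. Let $\mathbf a$ have $l$ strong entries $A$ and $q_0$ weak entries $a_0=\sqrt{s/q_0}\sim\bar a$.

Fix a continuous $\rho$ and $\lambda\ge0$. If $\lambda\ge A$, the rule is constant and has error $1/2$. Otherwise, write $b_1=A-\lambda$ and $b_0=(a_0-\lambda)_+$ for the two shrunken signals. Their ratio satisfies $w=b_0/b_1\le a_0/A$.

Put $T=(1+\eta/2)s/(Al)$, which tends to infinity. Let $d_{\min}$ and $d_{\max}$ be the minimum and maximum of $D_{b_1}$ on $[-2T,2T]$, attained at $z_{\min}$ and $z_{\max}$. Call a point $z$ *good* if
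$$wd_{\min}\le D_{b_0}(z)\le wd_{\max}.$$

*Good points are closely spaced.* For $U$ uniform on $[-1,1]$,
$$
\mathrm ED_{b_0}(u+b_1U)=w\,\mathrm ED_{b_1}(u+b_0U).
$$
Indeed, if $F'=\rho$, both sides equal
$$\frac{F(u+b_1+b_0)-F(u+b_1-b_0)-F(u-b_1+b_0)+F(u-b_1-b_0)}{2b_1}.$$
By the mean value theorem for integrals, every closed interval of length $2A$ in $[-2T,2T]$ contains a good point.

*The noise laws.* Choose a good point in each of the four consecutive intervals of length $2A$ that make up $[T-4A,T+4A]$. The law with mean $T$ on the inner two points has variance at most $4A^2$. The one on the outer two has variance at least $4A^2$. Mixing them gives a variable $V_+$ with good values, mean $T$ and variance $4A^2$. In the same way, construct $V_-$ with good values in $[-T-4A,-T+4A]$, mean $-T$ and variance $4A^2$.

Put $\pi_0=a_0/T$ and $\pi_1=\frac B2(2T)^{-m}$. Uniformly in $\rho$ and $\lambda$,
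$$\pi_0\mathrm E|V_\pm|^m\le(1+o(1))\,\bar aT^{m-1}\le(1+o(1))B\Big(\frac{1+\eta/2}{1+\eta}\Big)^{m-1}.$$
By Lemma 3, the following laws for $Z_j$ satisfy (A1).

| | Weak variables | Strong variables |
|---|---|---|
| $Y=+1$ | $Q(a_0,\pi_0,V_+)$ | $Q(A,\pi_1,z_{\min})$ |
| $Y=-1$ | $Q(-a_0,\pi_0,V_-)$ | $Q(-A,\pi_1,z_{\max})$ |

The two weak laws have the same two-point component, since both centres are zero and $\mathrm EV_+^2=\mathrm EV_-^2$.

*A coupling.* Condition in each class on all $l$ strong variables being outliers, an event of probability $\pi_1^l$. Let $S_+$ and $S_-$ be the resulting scores. Couple the weak variables so that the same ones are outliers in both classes and the rest coincide. If $J$ is the number of weak outliers, then
$$
S_--S_+\ge(l-wJ)(d_{\max}-d_{\min}).
$$
Now $\mathrm E(wJ)\le q_0a_0^2/(AT)=l/(1+\eta/2)$. Markov's inequality gives $\Pr(S_-\ge S_+)\ge\Pr(wJ\le l)\ge\eta/3$. For every $t$, therefore,
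$$\Pr(S_+\le t)+\Pr(S_->t)\ge\eta/3.$$
The error is at least $\eta\pi_1^l/6\ge(cl/s)^{ml}$. □

### A.4. Proof of Theorem 3 and Proposition 2

We use Theorem 5 of [4], in the form given in Proposition 2 of [13]. Consider $n'$ i.i.d. variables with standard deviation at most $v$, and let $0<\epsilon\le\sqrt2v/4$. The Huber estimate with parameter $v^2/\epsilon$ is within $4\epsilon$ of their mean with probability at least $1-2\exp(-n'\epsilon^2/v^2)$.

Put $r_n=\sqrt{\log p/n}$. Our assumptions give $r_n=o(\omega)$ and $\omega=o(\bar a)$. By Hoeffding's inequality, $|\hat\pi_{+1}-1/2|\le r_n$ except with probability $2p^{-2}$. On this event, each class has at least $n/3$ observations.

Condition on the labels and apply the cited result, with $\epsilon=\sqrt6\,vr_n$, to the $4p$ Huber estimates. With overall probability at least $1-10/p$, uniformly in $j$ and $y$,
$$
\hat\pi_y=\tfrac12+O(r_n),\qquad \tilde X_{jy}=\mu_{jy}+O(r_n),\qquad \tilde S_j=\sigma_j+O(r_n),\qquad \hat a_j=a_j+O(r_n).
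$$
Let $b_j=\mathrm{soft}(\hat a_j,\lambda)$. By (1), the two shrunken centroids differ by $2\tilde S_jb_j$, and their midpoint is
$$
\tilde X_j+(\hat\pi_{-1}-\hat\pi_{+1})\tilde S_jb_j=\tfrac12(\mu_{j,+1}+\mu_{j,-1})+O(r_n).
$$
Given the training data, RNSC is therefore the rule of Lemma 4 with
$$\gamma_j=\sigma_j/\tilde S_j=1+O(r_n),\qquad \Delta_j=O(r_n),\qquad t=2\log(\hat\pi_{-1}/\hat\pi_{+1})=O(r_n).$$
Part 2 of that lemma proves Theorem 3. Part 3, applied here and with $\omega=0$, proves Proposition 2. □

### A.5. Proof of Proposition 1

We use the notation of Lemma 4 with $\omega=\lambda=t=0$. The constructions below describe Class $+1$, and Class $-1$ receives the reflected law.

*Part 1.* For $q_1=o(q)$, take $q_1$ strong entries $A$ and $q_0=q-q_1$ weak entries $a_0=\sqrt{s/q_0}$. Give the weak variables the law $Q(a_0,\pi_0,\theta\tau)$, with $\pi_0=(1-\eta)B(\theta\tau)^{-m}$.

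For $3\le h\le\theta h_*$, a weak variable has $W_j=a_0h$ if it is an outlier and $W_j=a_0Z_j$ otherwise. Hence $\mathrm EW_j=a_0\{a_0-\pi_0(\theta\tau-h)\}$. Since $\theta\tau-h\ge\theta\tau/m$, the sum of the weak $W_j$ has mean at most
$$
\{1-(1-\eta)\theta^{1-m}/m+o(1)\}s,\tag{10}
$$
and its variance is at most $s$. If $\theta^{1-m}>m$, take $q_1=0$ and $\eta$ small. Then (10) is at most $-cs$, and Chebyshev's inequality gives $R_h\to1$.

*Part 2.* Note that $(1-\theta^{1-m}/m)s=\Phi(\theta)xAh$ and $L\sim x\log\tau$.

For the upper bound, Lemma 1 gives $\beta_1(h)\le(1+o(1))\theta^{1-m}\bar a/m$. Thus $\sum\mathrm EW_j\ge(1-\theta^{1-m}/m-o(1))s'$. Repeat part 1 of Lemma 4 with $G\sim Ah$ and $l=\lceil(1-\eta)\Phi(\theta)x\rceil$, taking $u=cs'$ in Lemma 2. This gives $R_h\le(Cl/s)^{(m-1)l}$.

For the lower bound, use the construction of part 1 with $q_1=\lfloor\eta s\rfloor$. Give the strong variables the law $Q(A,\pi_1,-2\theta\tau)$, with $\pi_1=\frac B2(2\theta\tau)^{-m}$. A strong outlier has $W_j=-Ah$, and any other strong variable has $W_j\le A(A+2)$.

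Let $l=\lceil(\Phi(\theta)+C_0\eta)x\rceil$, where $C_0$ is large and does not depend on $\eta$. If there are exactly $l$ strong outliers, then (10) and Chebyshev's inequality show that $\sum W_j<0$ with probability tending to one. The probability of exactly $l$ strong outliers is at least
$$(q_1\pi_1/l)^le^{-2q_1\pi_1}\ge(c\tau^{1-m})^l.$$
Letting $\eta\to0$ in both bounds proves part 2.

*Part 3.* Here $W_j=a_jZ_j$. Lemma 2 with $l=1$ and $u=s'$ gives $R_\infty\le Cs^{1-m}$.

For the converse, take $q_1=\lceil s/A^2\rceil$ entries equal to $A$ and no other nonzero entries. Put $T=(A+2)q_1$ and use the law $Q(A,BT^{-m}/2,-T)$. A single outlier makes $\sum W_j$ negative, and exactly one outlier occurs with probability at least $cs^{1-m}$. □

## References

[1] Berrettini, M., Hennig, C. M. and Viroli, C. (2025). The quantile-based classifier with variable-wise parameters. *The Canadian Journal of Statistics* **53** e11837.

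[2] Catoni, O. (2012). Challenging the empirical mean and empirical variance: A deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **48** 1148–1185.

[3] Chakrabarty, A. (2011). Effect of truncation on large deviations for heavy-tailed random vectors. arXiv:1107.2476.

[4] Fan, J., Li, Q. and Wang, Y. (2017). Estimation of high dimensional mean regression in the absence of symmetry and light tail assumptions. *Journal of the Royal Statistical Society: Series B* **79** 247–265.

[5] Fuk, D. H. and Nagaev, S. V. (1971). Probability inequalities for sums of independent random variables. *Theory of Probability and its Applications* **16** 643–660.

[6] Hall, P. and Pham, T. (2010). Optimal properties of centroid-based classifiers for very high-dimensional data. *The Annals of Statistics* **38** 1071–1093.

[7] Hall, P., Titterington, D. M. and Xue, J.-H. (2009). Median-based classifiers for high-dimensional data. *Journal of the American Statistical Association* **104** 1597–1608.

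[8] Hennig, C. and Viroli, C. (2016). Quantile-based classifiers. *Biometrika* **103** 435–446.

[9] Huber, P. J. (1964). Robust estimation of a location parameter. *The Annals of Mathematical Statistics* **35** 73–101.

[10] Huber, P. J. (1965). A robust version of the probability ratio test. *The Annals of Mathematical Statistics* **36** 1753–1758.

[11] Kerriou, C. and Mörters, P. (2022). The fewest-big-jumps principle and an application to random graphs. arXiv:2206.14627.

[12] Nishiyama, T. (2020). A tight lower bound for the Hellinger distance with given means and variances. arXiv:2010.13548.

[13] Ren, S. and Mai, Q. (2022). The robust nearest shrunken centroids classifier for high-dimensional heavy-tailed data. *Electronic Journal of Statistics* **16** 3343–3384.

[14] Sun, Q., Zhou, W.-X. and Fan, J. (2020). Adaptive Huber regression. *Journal of the American Statistical Association* **115** 254–265.

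[15] Tibshirani, R., Hastie, T., Narasimhan, B. and Chu, G. (2002). Diagnosis of multiple cancer types by shrunken centroids of gene expression. *Proceedings of the National Academy of Sciences* **99** 6567–6572.

[16] van Parys, B. P. G. and Zwart, B. (2026). Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899.
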